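# A short proof of the error bound for the invariant Lasso

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction
1. The invariant Lasso
2. Bounding the error on $S^*$
3. Consequences and comparisons

Bibliography
Appendices

## Introduction

When the same system is observed under several experimental conditions, the way a response depends on its direct causes should stay fixed, even though other associations change. Peters, Bühlmann, and Meinshausen [2016] turned this principle into the method of *invariant prediction*. The method searches over subsets of the covariates, so with many covariates one first needs a shortlist which is likely to contain all the causal ones.

The Part III Essay *New advances in causal inference*, hereafter "the Essay", draws up this shortlist with a weighted Lasso called the *invariant Lasso*. Its Theorem 3.2 bounds the error of this estimator on the causal coordinates. The Essay does not name a main theorem, and we take it to be this one. Of the other candidates, Theorem 2.2 is due to Peters et al. [2016], and Theorem 4.5 is false as stated (see Appendix 2).

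The difficulty in Theorem 3.2 is that a non-causal covariate may be an effect of the response, and so may depend on the noise in any way. The Essay meets this with a tail bound for the correlation between each such covariate and the noise. The derivation of that bound occupies an appendix, and it contains an error (see Appendix 1).

Here we prove the theorem, with the same constants, without any tail bound for these correlations. Cauchy–Schwarz handles all the non-causal covariates at once. The proof is shorter, and it gives a failure probability which does not grow with the number of covariates.

Section 1 states the theorem and describes the earlier work we draw on. Section 2 contains the whole proof. Section 3 gives the resulting screening guarantee and compares the two arguments. The proof does not use the appendices.

## Section 1: The invariant Lasso

We fix the model in Section 1.1, state the theorem in Section 1.2, and credit earlier ideas in Section 1.3.

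### 1.1 The model and the estimator

Let $\mathcal E$ be a finite set of environments. The observations $(y_i,x_i)$, $i=1,\dots,n$, are independent, with $x_i\in\mathbb R^p$ a row vector. Environment $e$ contributes $n_e\ge 1$ of them, and $n_{\min}$ and $n_{\max}$ are the smallest and largest of the $n_e$. Let $\gamma^*\in\mathbb R^p$ have support $S^*$, and put $s=|S^*|$. We assume that, for some $\sigma,M>0$,

$$y_i=x_i\gamma^*+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2),\qquad \epsilon_i\perp\!\!\!\perp (x_i)_{S^*},\qquad |x_{ij}|\le M\ \text{ almost surely}. \tag{1.1}$$

Nothing is assumed about the dependence between $\epsilon_i$ and the other coordinates of $x_i$. The Essay also takes the observations within an environment to be identically distributed with mean zero, which we do not need.

Write $Y_e$ and $\mathbf X_e$ for the response vector and design matrix of environment $e$, with every column centred. If $\epsilon_e$ is the noise vector of that environment and $\bar\epsilon_e$ is its average, then

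$$Y_e=\mathbf X_e\gamma^*+\epsilon_e-\bar\epsilon_e1_{n_e}. \tag{1.2}$$

For $\lambda>0$, an *invariant Lasso solution* is any

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\left\{\sum_{e\in\mathcal E}\frac1{2n_e}\|Y_e-\mathbf X_e\beta\|_2^2+\lambda\|\beta\|_1\right\}. \tag{1.3}$$

### 1.2 Compatibility and the main theorem

Let $\|\beta\|_{1,S^*}$ and $\|\beta\|_{1,-S^*}$ be the sums of $|\beta_j|$ over $j\in S^*$ and $j\notin S^*$ respectively. The error bound below reads $0\le0$ when $s=0$, so we suppose that $s\ge1$. Define the cone

$$K:=\{\beta\in\mathbb R^p:\|\beta\|_{1,-S^*}\le3\|\beta\|_{1,S^*}\}.$$

The Essay's *compatibility condition*, with constant $\phi>0$, asks that for each $\beta\in K$ we have almost surely

$$\sum_{e\in\mathcal E}\frac1{n_e}\|\mathbf X_e\beta\|_2^2\ge\frac{\phi^2}{s}\|\beta\|_{1,S^*}^2. \tag{1.4}$$

Let $\mathcal C$ be the event that (1.4) holds for all $\beta\in K$ simultaneously. By continuity it is enough to check the rational points of $K$, which are countable and dense in $K$. The compatibility condition therefore says that $\mathbb P(\mathcal C)=1$.

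Finally, set

$$T:=\frac{\lambda^2n_{\min}}{8|\mathcal E|M^2\sigma^2},\qquad U:=\frac{\lambda^2n_{\min}^2}{8|\mathcal E|^2M^2\sigma^2n_{\max}^2}.$$

**Theorem 1.1.** [Essay, Theorem 3.2] *Assume* (1.1) *and the compatibility condition with constant $\phi$, and let $\lambda>0$. With probability at least*

$$1-\exp(-T)\Big[s+2(p-s)\{1+\exp(-U)\}^n\Big],$$

*every invariant Lasso solution satisfies*

$$\|\widehat\beta-\gamma^*\|_{1,S^*}\le\frac{3\lambda s}{2\phi^2}. \tag{1.5}$$

### 1.3 Links with earlier work

The only earlier argument for Theorem 1.1 that we know of is the Essay's. It follows the usual analysis of the Lasso [Bunea, 2008; Bühlmann and van de Geer, 2011, Chapter 6], which was designed for covariates uncorrelated with the noise.

We keep two of its ingredients. One is the Gaussian tail bound for the columns in $S^*$. The other is the "basic inequality" in the form obtained from the KKT conditions, which is also used by Koltchinskii, Lounici, and Tsybakov [2011] and Sun and Zhang [2012].

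Arguing separately inside and outside a cone, with the noise controlled only in norm, is familiar from the robust null space property of compressed sensing [Foucart and Rauhut, 2013, Chapter 4; Dirksen, Lecué, and Rauhut, 2015]. Petersen and Jung [2020, Proposition 6.1] show that this property is equivalent to compatibility, up to a change of constants. Dalalyan, Hebiri, and Lederer [2017] treat the noise along the relevant columns separately from the rest, for fixed designs. We use no theorem from these works. Our contribution is to combine these ideas so as to obtain the constants of Theorem 1.1 under arbitrary dependence outside $S^*$.

## Section 2: Bounding the error on $S^*$

In Section 2.1 we rescale the data so that (1.3) becomes an ordinary Lasso. We prove a stronger form of the theorem in Section 2.2, and deduce Theorem 1.1 in Section 2.3.

### 2.1 Stacking the environments

Stack the matrices $\mathbf X_e/\sqrt{n_e}$ into an $n\times p$ matrix $X$ with columns $X_j$, and stack the vectors $\epsilon_e/\sqrt{n_e}$ into $\xi\in\mathbb R^n$. The columns of $\mathbf X_e$ are orthogonal to $1_{n_e}$, so deleting the last term of (1.2) changes the objective only by a constant. Hence the solutions of (1.3) are the minimisers of

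$$\tfrac12\|\xi-X(\beta-\gamma^*)\|_2^2+\lambda\|\beta\|_1. \tag{2.1}$$

Put $L:=M\sqrt{|\mathcal E|}$ and $\kappa:=\phi/\sqrt s$. Centring cannot increase a Euclidean norm, so after discarding a null set we have $\|X_j\|_2\le L$ for all $j$. The event $\mathcal C$ says that

$$\|X\beta\|_2\ge\kappa\|\beta\|_{1,S^*}\quad\text{for all }\beta\in K. \tag{2.2}$$

Taking $\beta$ to be a coordinate vector with index in $S^*$ shows that $\kappa\le L$ whenever $\mathcal C$ occurs.

### 2.2 A bound which does not grow with $p$

**Theorem 2.1.** *Assume* (1.1), *and let $\lambda,\phi>0$. There is an event $\Omega$ with*

$$\mathbb P(\Omega^c)\le s\exp(-T)+\mathbb 1[s<p]\;2^{n/2}\exp(-2T)$$

*such that, on $\Omega\cap\mathcal C$, every invariant Lasso solution satisfies* (1.5).

*Proof.* Let $\Omega$ be the event that

(i) $|X_j^T\xi|\le\lambda/2$ for all $j\in S^*$, and

(ii) if $s<p$, then $\|\xi\|_2\le\lambda/L$.

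Work on $\Omega\cap\mathcal C$, take any solution $\widehat\beta$, and write

$$\delta=\widehat\beta-\gamma^*,\qquad A=\|\delta\|_{1,S^*},\qquad B=\|\delta\|_{1,-S^*},\qquad r=\|X\delta\|_2.$$

The KKT conditions for (2.1) state that $X^T(\xi-X\delta)=\lambda\nu$ for some $\nu$ with $\|\nu\|_\infty\le1$ and $\nu^T\widehat\beta=\|\widehat\beta\|_1$. Now $\nu^T\delta\ge\|\widehat\beta\|_1-\|\gamma^*\|_1\ge B-A$, so taking the inner product with $\delta$ gives

$$r^2+\lambda(B-A)\le\xi^TX\delta. \tag{2.3}$$

By (ii) and Cauchy–Schwarz, $|X_j^T\xi|\le\lambda$ for every $j\notin S^*$. Together with (i), this bounds the right side of (2.3) by $\lambda A/2+\lambda B$. The terms in $B$ cancel, leaving

$$r^2\le\tfrac32\lambda A.$$

We claim that $r\ge\kappa A$, whether or not $\delta$ lies in the cone. If $B\le3A$, this is (2.2). If $B>3A$, then $s<p$, and (2.3), Cauchy–Schwarz and (ii) give $\lambda(B-A)\le\lambda r/L$. Thus

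$$r\ge L(B-A)\ge LA\ge\kappa A. \tag{2.4}$$

In both cases $\kappa^2A^2\le r^2\le\frac32\lambda A$, which yields (1.5).

It remains to bound $\mathbb P(\Omega^c)$. The entries of $\xi$ are independent centred Gaussians with variance at most $v:=\sigma^2/n_{\min}$, and $T=\lambda^2/(8L^2v)$. We use two standard facts about $Z\sim N(0,1)$: $\mathbb P(|Z|>t)\le\exp(-t^2/2)$ for $t\ge0$, and $\mathbb E\exp(Z^2/4)=\sqrt2$.

For $j\in S^*$, the column $X_j$ is independent of $\xi$, by (1.1) and the independence of the observations. Given $X_j$, the variable $X_j^T\xi$ is then a centred Gaussian with variance at most $L^2v$. So (i) fails with probability at most $s\exp(-T)$. For (ii), Markov's inequality gives

$$\mathbb P\left(\|\xi\|_2>\frac\lambda L\right)=\mathbb P\left(\frac{\|\xi\|_2^2}{4v}>2T\right)\le\exp(-2T)\,\mathbb E\exp\left(\frac{\|\xi\|_2^2}{4v}\right)\le2^{n/2}\exp(-2T).\qquad\square$$

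### 2.3 Recovering the main theorem

*Proof of Theorem 1.1.* As $n\,n_{\min}\le|\mathcal E|\,n_{\max}^2$, we have $nU\le T$. Since $\sqrt2\,x\le1+x$ for $0\le x\le1$, it follows that

$$2^{n/2}\exp(-T)\le\{\sqrt2\exp(-U)\}^n\le\{1+\exp(-U)\}^n.$$

Also $\mathbb 1[s<p]\le2(p-s)$ and $\mathbb P(\mathcal C)=1$, so Theorem 2.1 gives the result. $\square$

## Section 3: Consequences and comparisons

We now return to the screening problem, and then explain what has been removed from the original argument.

### 3.1 Screening for the causal predictors

**Corollary 3.1.** *Assume* (1.1), *and let $0<\alpha<1$ and $\lambda,\phi>0$. Suppose that*

$$\lambda^2\ge\frac{8|\mathcal E|M^2\sigma^2}{n_{\min}}\max\left\{\log\frac{2s}\alpha,\ \frac n4\log2+\frac12\log\frac2\alpha\right\}\quad\text{and}\quad\min_{j\in S^*}|\gamma_j^*|>\frac{3\lambda s}{2\phi^2}.$$

*Then, with probability at least $\mathbb P(\mathcal C)-\alpha$, the support of every invariant Lasso solution contains $S^*$.*

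*Proof.* The first condition makes each term in the bound of Theorem 2.1 at most $\alpha/2$. By the second, a solution with $\widehat\beta_j=0$ for some $j\in S^*$ would violate (1.5). $\square$

The number of covariates enters only through compatibility. The permitted $\lambda$ does not tend to zero as the samples grow. This is in keeping with Fan and Liao [2014], who show that least squares with a vanishing penalty is inconsistent when some covariate is correlated with the noise.

### 3.2 Differences with the original proof

The Essay forces $\delta$ into the cone by requiring $|X_j^T\xi|\le\lambda/2$ for all $p$ columns. To estimate the probability of this event it needs the moment generating function of a folded Gaussian, a Chernoff bound for products of dependent factors, a choice of Chernoff parameter across unequal environments, and a union bound over the non-causal columns.

None of these steps appears above. A threshold of $\lambda$ outside $S^*$ is already enough to cancel $B$ in (2.3), and that threshold follows from a single bound on $\|\xi\|_2$. It no longer forces $\delta$ into the cone, but the line (2.4) deals with the other case using the same bound.

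Theorem 2.1 also dispenses with the assumption $\mathbb P(\mathcal C)=1$, which is an idealisation. Indeed, if the rows are identically distributed within each environment, then with positive probability a given column in $S^*$ is nearly constant in every environment. After centring it is nearly zero, and (2.2) fails. Our proof takes no advantage of this defect in the hypothesis. It bounds the error whenever the observed design is compatible, and it applies equally to uncentred data, for which (2.1) is immediate.

## Bibliography

*New advances in causal inference*. Part III Essay. Cited as "the Essay".

Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Springer, 2011.

Florentina Bunea. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.*, 2:1153–1194, 2008.

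Arnak S. Dalalyan, Mohamed Hebiri, and Johannes Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23(1):552–581, 2017.

Amir Dembo and Ofer Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Sjoerd Dirksen, Guillaume Lecué, and Holger Rauhut. On the gap between RIP-properties and sparse recovery conditions. 2015. arXiv:1504.05073.

Jianqing Fan and Yuan Liao. Endogeneity in high dimensions. *Ann. Statist.*, 42(3):872–917, 2014.

Simon Foucart and Holger Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Vladimir Koltchinskii, Karim Lounici, and Alexandre B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39(5):2302–2329, 2011.

Jonas Peters, Peter Bühlmann, and Nicolai Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. Ser. B*, 78(5):947–1012, 2016.

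Hendrik Bernd Petersen and Peter Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. 2020. arXiv:2008.08385.

Tingni Sun and Cun-Hui Zhang. Scaled sparse linear regression. *Biometrika*, 99(4):879–898, 2012.

## Appendices

### 1 The tail bound in the original proof

Let $Z\sim N(0,1)$ have distribution function $\Phi$. The proof of the Essay's Lemma 3.3 uses the inequality $\mathbb E\exp(\theta|Z|)\le\exp(\theta^2/2)+1$. In fact

$$\mathbb E\exp(\theta|Z|)=2\Phi(\theta)\exp(\theta^2/2),$$

so the inequality fails for large $\theta$.

The error cannot be repaired using boundedness of the covariates alone. Take one environment with $M=\sigma=1$, and let $x_{ij}=\operatorname{sgn}(\epsilon_i)$ for some $j\notin S^*$. Then $Z_j:=n^{-1}\sum_ix_{ij}\epsilon_i$ is the average of the $|\epsilon_i|$. The bound in that lemma would give

$$\mathbb P(Z_j>2)\le2\exp(-2n)\{1+\exp(-2)\}^n\le2\exp(-1.87n).$$

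Cramér's theorem [Dembo and Zeitouni, 1998, Theorem 2.2.3] gives instead

$$\lim_{n\to\infty}-\frac1n\log\mathbb P(Z_j>2)=\sup_{\theta\ge0}\left\{2\theta-\frac{\theta^2}2-\log\big(2\Phi(\theta)\big)\right\}\le\frac32.$$

For the last inequality, the expression in braces is at most $2\theta-\theta^2/2\le3/2$ when $\theta\le1$, and at most $2-\log(2\Phi(1))<3/2$ when $\theta\ge1$. The two displays contradict each other for large $n$. We have not imposed the compatibility condition in this example, but the proof of that lemma makes no use of it.

### 2 A counterexample to Theorem 4.5 of the Essay

That theorem concerns additive structural equation models whose functions lie in a class $\mathcal F$ of square-integrable functions vanishing at zero. Call a set $S$ *invariant* if there are $\widetilde f_j\in\mathcal F$ such that $Y^e-\sum_{j\in S}\widetilde f_j(X_j^e)$ is independent of $X_S^e$ and has the same law in every environment.

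The theorem asserts that the intersection $S(\mathcal E)$ of the invariant sets is the parent set of $Y$, provided that $\mathcal E$ contains the observational setting and either

(i) an intervention $\mathrm{do}(X_j=a_j)$ for each $j$, with the $a_j$ suitably chosen, or

(ii) a noise intervention for each $j$, for example any non-zero constant shift.

Let $\mathcal F$ consist of the bounded measurable functions vanishing at zero, and let $f(x)=4\cdot\mathbb 1[x>2]$. With $\epsilon_0,\epsilon_1,\epsilon_2$ independent and uniform on $[-1,1]$, consider

$$X_1=\epsilon_1,\qquad X_2=f(X_1)+\epsilon_2,\qquad Y=f(X_1)+\epsilon_0.$$

The parent set of $Y$ is $\{1\}$.

For (i), take any $a_1,a_2$ and put $\widetilde f(x)=f(x)\mathbb 1[x\ne a_2]$. In the observational setting and under $\mathrm{do}(X_2=a_2)$, both $f(X_1)$ and $\widetilde f(X_2)$ vanish. Under $\mathrm{do}(X_1=a_1)$, both equal $f(a_1)$ almost surely. Hence $Y-\widetilde f(X_2)=\epsilon_0$ almost surely in all three environments. So $\{2\}$ is invariant, and $S(\mathcal E)\ne\{1\}$.

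For (ii), shift each of $\epsilon_1$ and $\epsilon_2$ in turn by $1/2$. Then $f(X_1)=0$ in every environment, so the empty set is invariant and $S(\mathcal E)=\emptyset$.
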